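# SENSITIVITY ANALYSIS FOR NONSMOOTH GENERALIZED EQUATIONS BEYOND SUBINVERTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Rockafellar proved existence and semi-differentiability of perturbed solutions to a generalized equation that is subinvertible and whose inverse contingent derivative is at most single-valued. We replace subinvertibility by a weaker, bi-Lipschitz invariant property of the graph. For locally closed graphs this property is also necessary, if perturbations may depend on both coordinates of the graph. It holds automatically when the multivalued term is maximal monotone and the single-valued term is continuous and is calm at the solution. When the graph is a Lipschitz manifold we also drop single-valuedness, and characterize semi-differentiability under all such perturbations by conditions on the contingent derivative alone.

**Keywords:** generalized equations, contingent derivatives, semi-differentiability, Lipschitz manifolds, topological dimension, implicit function theorems.

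## 1. Introduction

Much of the sensitivity theory of optimization and equilibrium concerns the problem of finding $x\in\mathbb R^n$ with

$$0\in f(p,x)+N(x). \tag{1.1}$$

Here $f:\Omega\times\mathbb R^n\to\mathbb R^m$ is continuous, $N:\mathbb R^n\rightrightarrows\mathbb R^m$ is a multifunction, and $\Omega$ is open in a normed space $P$. Let $\bar x$ be a solution at $\bar p$, and put $F=f(\bar p,\cdot)+N$. We would like to decide from a derivative of $F$ at this one solution whether solutions persist for $p$ near $\bar p$, and how they move to first order.

King and Rockafellar [**10**, Theorem 4.1] did this for perturbations that are merely continuous in $x$. They obtained existence, an upper Lipschitz estimate and semi-differentiability from two hypotheses on $F$. The first is that the contingent derivative of $F^{-1}$ be at most single-valued; for existence and the estimate this is needed only at $0$. The second is *subinvertibility*: near $0$, the inverse $F^{-1}$ must contain a mapping with compact graph and nonempty convex values. They regarded the need for the second hypothesis as a shortcoming, and verified it for maximal monotone $F$ and for certain strongly regular problems with polyhedral $N$. It can fail even for a Lipschitz function whose derivative at the solution is the identity, such as

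$$F(x)=x+2x^2\sin(1/x),\qquad F(0)=0. \tag{1.2}$$

The part of the theory that does not involve existence is now well understood. Levy [**11**] showed that the derivative condition at $0$ is necessary for the upper Lipschitz estimate, Levy and Rockafellar [**12**] gave formulas for proto-derivatives, and the subject has since developed under the names of isolated calmness and strong subregularity [**2**] [**3**]. Existence is usually drawn from a separate hypothesis, such as metric or strong regularity [**3**], or a nonzero topological index as in Pang [**15**], Gowda and Pang [**6**], and [**4**]. Recently Roubal [**19**] has used openness together with acyclic inverse images, while Smulansky, Hoheisel and Nghia [**20**] treat monotone problems and assume proto-differentiability to differentiate the solution.

In one familiar case the derivative does give existence. A Lipschitz function from $\mathbb R^n$ to itself with an injective B-derivative is locally homotopic to that derivative, and so has index $\pm1$; for differentiable functions the conclusion goes back to Halkin [**7**]. Through Minty's parametrization [**13**], this covers (1.1) when $f(\bar p,\cdot)$ is Lipschitz and B-differentiable and $N$ is maximal monotone and proto-differentiable. We claim nothing new in that case. The argument, however, presupposes that the difference quotients converge, whereas a contingent derivative only records their cluster points.

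Our main theorem, in Section 4, applies to arbitrary $N$, $n$ and $m$ and contains both parts of [**10**, Theorem 4.1]. When the inverse contingent derivative is at most single-valued, it is enough that the graph of $F$ cover a neighborhood of the origin stably in *some* Lipschitz coordinates. We call such a graph *solid*. If $f(\bar p,\cdot)$ is Lipschitz, solidity is a property of $N$ alone. In Section 5 we show that it holds for every maximal monotone $N$, provided $f(\bar p,\cdot)$ satisfies a one-sided calmness bound at $\bar x$, and that the order of this bound is sharp. For these problems the subinvertibility hypothesis in the single-valued case can simply be deleted. No monotonicity, Lipschitz continuity or directional differentiability is required of $f(\bar p,\cdot)$, and no proto-differentiability of $N$.

In Section 6 we give up single-valuedness as well, assuming that the graph of $F$ is a Lipschitz manifold. We prove that the difference quotients of such a graph converge exactly when its contingent cone has the same topological dimension as the graph. This leads to a necessary and sufficient condition for semi-differentiability of the solutions that involves only the contingent derivative. For an $m$-dimensional graph and a finite-valued inverse derivative, the condition is just lower semicontinuity of that inverse. The closest work known to us is that of Ouyang and Milzarek [**14**], who apply local degree to the derivatives of metrically regular subgradient mappings and obtain convergence from definability, and of Gfrerer [**5**], who studies the stronger property of strict proto-differentiability. Section 7 applies the results to composite optimization.

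The necessity statements refer to a class of perturbations somewhat larger than that of (1.1), described in the next section. Proposition 4.3 and Theorem 6.3 give cases in which constant perturbations already decide the matter.

## 2. Contingent Derivatives and Essential Zeros.

Throughout, $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is a multifunction with $\bar z=(\bar x,0)\in\operatorname{gph}F$. In proofs we take $\bar x=0$. We write $B$ for a closed unit ball, $S^k$ for the unit sphere in $\mathbb R^{k+1}$, and $\pi(x,y)=y$. Limits of sets are in the Painlevé–Kuratowski sense. The graph of the *contingent derivative* $DF(\bar x|0)$ is the closed cone

$$T=\limsup_{t\downarrow0}\,t^{-1}[\operatorname{gph}F-\bar z],$$

and $F$ is *proto-differentiable* at $\bar z$ if this is a full limit. We abbreviate the inverse derivative to

$$G(y)=DF^{-1}(0|\bar x)(y)=\{u\mid (u,y)\in T\}.$$

We study the problem

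$$y\in F(x),\qquad y=q(p,x,y). \tag{2.1}$$

The perturbation $q$, defined for $p$ near $\bar p$ in some normed space $P$ and $z=(x,y)$ near $\bar z$, is called *admissible* if each $q(p,\cdot)$ is continuous, $q(\bar p,\cdot)=0$, and the limit

$$q'(w)=\lim_{t\downarrow0,\ w'\to w,\ z\to\bar z}\ q(\bar p+tw',z)/t$$

exists for every $w\in P$. Since $q'(0)=0$, there is $\delta>0$ such that $|q(\bar p+tw',z)|\le t$ whenever $t$, $\|w'\|$ and $|z-\bar z|$ are at most $\delta$. Taking $t=\|p-\bar p\|/\delta$ and $\ell=1/\delta$, we get

$$|q(p,z)|\le\ell\|p-\bar p\|\quad\text{for }(p,z)\text{ near }(\bar p,\bar z). \tag{2.2}$$

Equation (1.1) is the case $q(p,x,y)=f(\bar p,x)-f(p,x)$. In [**10**] it is assumed that $f$ has a *strong partial B-derivative* $D_pf(\bar p,\bar x)$ in $p$. This is a continuous, positively homogeneous function, and the assumption implies that

$$f(\bar p+w,x)-f(\bar p,x)-D_pf(\bar p,\bar x)(w)=o(\|w\|)\quad\text{as }(w,x)\to(0,\bar x).$$

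So $q$ is then admissible, with $q'=-D_pf(\bar p,\bar x)$.

Two other admissible perturbations will be used, both with $\bar p=0$. The *constant* perturbation has $P=\mathbb R^m$ and $q(p,z)=p$. The *evaluation* perturbation has $q(p,z)=p(z)$, where $P$ is the space of bounded continuous functions from $\mathbb R^{n+m}$ to $\mathbb R^m$ with the supremum norm; here $q'(w)=w(\bar z)$.

For a neighborhood $W$ of $\bar z$, define

$$J(p)=\{x\mid (x,y)\text{ lies in }W\text{ and solves (2.1) for some }y\}.$$

The conclusions we seek are the following, each required for all sufficiently small $W$.

**(A)** There is $\lambda\ge0$ such that $\emptyset\ne J(p)\subset\bar x+\lambda\|p-\bar p\|B$ for all $p$ near $\bar p$.

**(B)** $J$ is semi-differentiable at $(\bar p,\bar x)$ with derivative $G\circ q'$; that is, for every $w\in P$,

$$\lim_{t\downarrow0,\ w'\to w}\ [J(\bar p+tw')-\bar x]/t=G(q'(w)).$$

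For (1.1) and $W=U\times V$, the bound (2.2) shows that $J(p)$ is the set of all solutions in $U$ when $p$ is near $\bar p$. Thus (A) and (B) are the conclusions of parts (a) and (b) of [**10**, Theorem 4.1].

One half of (B) always holds:

$$\limsup_{t\downarrow0,\ w'\to w}\ [J(\bar p+tw')-\bar x]/t\subset G(q'(w)). \tag{2.3}$$

Indeed, suppose $(\bar x+t^\nu u^\nu,y^\nu)\in W$ solves (2.1) at $\bar p+t^\nu w^\nu$, where $t^\nu\downarrow0$, $w^\nu\to w$ and $u^\nu\to u$. Then $y^\nu\to0$ by (2.2). Hence $y^\nu/t^\nu\to q'(w)$, and $(u,q'(w))\in T$.

The first part of the next proposition is the known criterion of [**10**] [**11**].

**Proposition 2.1.** *(a) $G(0)=\{0\}$ if and only if there is $\kappa>0$ such that*

$$|z-\bar z|\le\kappa|\pi z|\quad\text{for all }z\in\operatorname{gph}F\text{ near }\bar z. \tag{2.4}$$

*(b) If $G$ is at most single-valued, then for each $\eta>0$ there is $r>0$ such that $|z-z'|\le\eta|z-\bar z|$ whenever $z,z'\in\operatorname{gph}F\cap(\bar z+rB)$ and $\pi z=\pi z'$.*

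**Proof.** The inequality (2.4) passes to the cone $T$ and gives $G(0)=\{0\}$. If it fails for every $\kappa$, there are nonzero $z^\nu\to0$ in the graph with $\pi z^\nu/|z^\nu|\to0$. A cluster point of $z^\nu/|z^\nu|$ then gives a nonzero element of $G(0)$.

In (b) we have $G(0)=\{0\}$, so (2.4) holds. If the assertion fails, there are $z^\nu,z'^\nu\to0$ in the graph with a common projection $y^\nu$ and $|z^\nu-z'^\nu|>\eta|z^\nu|$. By (2.4), eventually $y^\nu\neq0$, and both sequences are bounded after division by $|y^\nu|$. Along a subsequence the quotients converge to points $(u,y)$ and $(u',y)$ of $T$ with $|u-u'|\ge\eta$, a contradiction. □

Let $\Gamma$ be a compact set. We call a continuous function $h:\Gamma\to\mathbb R^m$ *essential on* $\Gamma$ if there is $\varepsilon>0$ such that every continuous $h':\Gamma\to\mathbb R^m$ with $\sup|h'-h|\le\varepsilon$ has a zero. In the classical language of [**8**, Chapter VI], $0$ is a stable value of $h$. For a set $S$ that is locally closed at $z\in S$, we say that $h$ is *essential at $z$ on $S$* if $h-h(z)$ is essential on $S\cap(z+rB)$ for all small $r>0$.

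A function that is essential on a compact subset of $\Gamma$ is plainly essential on $\Gamma$. The next proposition goes the other way. Here and below we use Tietze's theorem for functions with values in a closed ball.

**Proposition 2.2.** *If $h$ is essential on $\Gamma$ and $z$ is its only zero, then $h$ is essential on $\Gamma\cap W$ for every closed neighborhood $W$ of $z$.*

**Proof.** Take $\varepsilon$ as in the definition, and smaller than the infimum of $|h|$ on $\Gamma\setminus\operatorname{int}W$. If $h'$ is within $\varepsilon$ of $h$ on $\Gamma\cap W$, extend $h'-h$ to a continuous $e:\Gamma\to\varepsilon B$. Then $h+e$ has a zero, and that zero must lie in $W$. □

**Proposition 2.3.** *Suppose that $G(0)=\{0\}$, and that $\pi$ is essential on a compact set $\Gamma\subset\operatorname{gph}F$ in which its only zero is $\bar z$. Then (A) holds for every admissible perturbation. If $G$ is at most single-valued, then so does (B), and $G$ is a continuous function on all of $\mathbb R^m$.*

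*Conversely, if $\operatorname{gph}F$ is locally closed at $\bar z$ and (A) holds for the evaluation perturbation, then $G(0)=\{0\}$ and $\pi$ is essential at $\bar z$ on $\operatorname{gph}F$.*

**Proof.** The inclusion in (A), with $\lambda=\kappa\ell$, follows from (2.2) and (2.4). Let $W'\subset W$ be a closed ball about $\bar z$. By Proposition 2.2 and (2.2), the function $\pi-q(p,\cdot)$ has a zero in $\Gamma\cap W'$ for $p$ near $\bar p$. This proves (A).

For (B) we argue as in [**10**, Proposition 2.2]. By (A), the difference quotients are eventually nonempty and uniformly bounded. By (2.3), all their cluster points lie in $G(q'(w))$. If this set has at most one element, it therefore has exactly one, and (B) holds. The constant perturbation shows that $G$ is everywhere defined. It has closed graph and satisfies $|G(y)|\le\kappa|y|$, so it is continuous.

For the converse, the inclusion in (A) applied to constant functions $p$ gives (2.4). Now let $W$ be a small closed ball about $\bar z$. Every continuous $p:W\cap\operatorname{gph}F\to\mathbb R^m$ extends to an element of $P$ with the same norm. If that norm is small, (A) provides a zero of $\pi-p$. □

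We shall need three facts of dimension theory. In them $X$ is a separable metric space and $\dim$ denotes topological dimension; see [**8**, Theorems VI.4, VI.5 and VI.7].

**(D1)** If $\dim X\le k$, every continuous map from a closed subset of $X$ into $S^k$ extends continuously to $X$.

**(D2)** (Borsuk.) If two maps from a closed subset of $X$ into $S^k$ are homotopic and one extends continuously to $X$, then so does the other.

**(D3)** (Hurewicz.) If $X$ is compact and admits a continuous map into $\mathbb R^m$ with finite fibers, then $\dim X\le m$.

## 3. The Basic Transfer Principle.

Proposition 2.3 reduces our problem to showing that the particular function $\pi$ is essential. The following result allows us to test a different function, provided it does not vary too much along the fibers of $\pi$.

**Proposition 3.1.** *Let $\Gamma$ be a compact subset of a Euclidean space, and let $h,\Psi:\Gamma\to\mathbb R^m$ be continuous. Suppose that $\bar z$ is the only zero of $h$, that $\Psi(\bar z)=0$, and that*

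$$0\notin\operatorname{conv}\Psi(h^{-1}(y))\quad\text{for every }y\ne0. \tag{3.1}$$

*If $\Psi$ is essential on $\Gamma$, then so is $h$.*

**Proof.** Put $Y=h(\Gamma)\setminus\{0\}$. For $y\in Y$, separation gives a vector $a_y$ with $\langle a_y,\Psi\rangle>0$ on $h^{-1}(y)$. By compactness of $\Gamma$, the same inequality holds on $h^{-1}(y')$ for all $y'$ near $y$. Combining these vectors by a partition of unity on $Y$ and normalizing, we obtain a continuous $a:Y\to S^{m-1}$ with

$$\langle a(h(z)),\Psi(z)\rangle>0\quad\text{for all }z\in\Gamma\setminus\{\bar z\}. \tag{3.2}$$

In particular, $\Psi$ vanishes only at $\bar z$.

Suppose that $h$ is not essential. Fix $\rho>0$, and choose a continuous $h_1$ without zeros such that $|h_1-h|<\rho$ on $\Gamma$. Let

$$\Gamma_\rho=\{z\in\Gamma\mid |h(z)|\le\rho\},\qquad E=\{z\in\Gamma\mid |h(z)|=\rho\}.$$

By (D1), the restriction of $a$ to the closed set $Y\cap\rho S^{m-1}$ extends to $\rho S^{m-1}$. Making the extension constant on rays gives a continuous $\tilde a:\mathbb R^m\setminus\{0\}\to S^{m-1}$.

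On $E$, the maps $\Psi/|\Psi|$ and $\tilde a\circ h$ are never antipodal, by (3.2), so they are homotopic. The second is homotopic on $E$ to $\tilde a\circ h_1$, because the segment from $h(z)$ to $h_1(z)$ avoids $0$ there. But $\tilde a\circ h_1$ is defined on all of $\Gamma_\rho$. By (D2), the restriction of $\Psi/|\Psi|$ to $E$ extends to a continuous $\theta:\Gamma_\rho\to S^{m-1}$. (If $E$ is empty, take $\theta$ constant.) Define

$$\Psi_\rho=(|\Psi|+\rho-|h|)\,\theta\ \text{ on }\Gamma_\rho,\qquad \Psi_\rho=\Psi\ \text{ where }|h|\ge\rho.$$

The formulas agree on $E$, so $\Psi_\rho$ is continuous. It has no zero, and

$$\sup_\Gamma|\Psi_\rho-\Psi|\le\rho+2\max_{\Gamma_\rho}|\Psi|.$$

The right side tends to $0$ with $\rho$, since the compact sets $\Gamma_\rho$ decrease to $\{\bar z\}$. Hence $\Psi$ is not essential. □

This suggests a definition. We say that a set $S$ is *$m$-solid* at $\bar z$ if there are a compact set $\Gamma$ with $\bar z\in\Gamma\subset S$, a constant $c>0$, and a Lipschitz function $\Psi:\Gamma\to\mathbb R^m$ that is essential on $\Gamma$ and satisfies

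$$\Psi(\bar z)=0,\qquad|\Psi(z)|\ge c|z-\bar z|\quad\text{for all }z\in\Gamma.$$

We call $\Psi$ a *witness*. By Proposition 2.2, $\Gamma$ may be cut down to any closed neighborhood of $\bar z$. Solidity is therefore a local property, and it is preserved by bi-Lipschitz homeomorphisms of $S$.

**Proposition 3.2.** *The graph of $F$ is $m$-solid at $\bar z$ in each of the following cases.*

*(a) $F$ is subinvertible at $\bar z$ and $G(0)=\{0\}$. In this case $\pi$ is a witness.*

*(b) There is a bi-Lipschitz map $\gamma$ from the unit ball of $\mathbb R^m$ into $\operatorname{gph}F$ with $\gamma(0)=\bar z$.*

**Proof.** Subinvertibility means that there are $\varepsilon>0$, a compact convex neighborhood $U$ of $\bar x$, and a mapping $H:\varepsilon B\rightrightarrows U$ with closed graph and nonempty convex values, such that $\bar x\in H(0)$ and $H(y)\subset F^{-1}(y)$. Let $\Gamma=\{(x,y)\mid x\in H(y)\}$. By (2.4), $\bar x$ is isolated in the convex set $H(0)$, so $\bar z$ is the only zero of $\pi$ in $\Gamma$.

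Given a continuous $e:\Gamma\to\varepsilon B$, extend it to $U\times\varepsilon B$. Kakutani's theorem [**9**] gives a fixed point of $(x,y)\mapsto H(y)\times\{e(x,y)\}$, which is a zero of $\pi-e$ in $\Gamma$. Thus $\pi$ is essential on $\Gamma$, and (a) follows from Proposition 2.2 and (2.4).

In (b), the identity is essential on $B$ by Brouwer's theorem, so $\gamma^{-1}$ is a witness on $\gamma(B)$. □

## 4. Sensitivity Analysis for Solid Graphs.

We can now prove the main result. The point of part (b) is that single-valuedness of $G$ makes the fibers of $\pi$ so small that *every* witness satisfies (3.1) near $\bar z$.

**Theorem 4.1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be any multifunction with $0\in F(\bar x)$, and let $G=DF^{-1}(0|\bar x)$.*

*(a) Suppose that $G(0)=\{0\}$ and that $\operatorname{gph}F$ is $m$-solid at $\bar z$ with an affine witness $\Psi(x,y)=C_1(x-\bar x)+C_2y$ such that*

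$$C_1u+C_2y\ne0\quad\text{whenever }y\ne0\text{ and }u\in\operatorname{conv}G(y). \tag{4.1}$$

*Then (A) holds for every admissible perturbation.*

*(b) Suppose that $G$ is at most single-valued and that $\operatorname{gph}F$ is $m$-solid at $\bar z$. Then $G$ is a continuous function on $\mathbb R^m$, and (A) and (B) hold for every admissible perturbation. In particular, in (1.1) let $f$ be continuous with a strong partial B-derivative in $p$ at $(\bar p,\bar x)$. Then $J(p)\neq\emptyset$ for all $p$ near $\bar p$, and every selection $x(p)\in J(p)$ is upper Lipschitzian at $\bar p$ and satisfies*

$$\lim_{t\downarrow0,\ w'\to w}\frac{x(\bar p+tw')-\bar x}{t}=DF^{-1}(0|\bar x)\big(-D_pf(\bar p,\bar x)(w)\big).$$

*(c) Conversely, if $\operatorname{gph}F$ is locally closed at $\bar z$ and (A) holds for every admissible perturbation, then the hypotheses of (a) hold. In particular, $\operatorname{gph}F$ is $m$-solid at $\bar z$.*

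**Proof.** In (a) and (b), let $\Psi$ be the witness and $\Gamma$ its domain. Put $\Gamma^r=\Gamma\cap rB$. For small $r$, the function $\Psi$ is essential on $\Gamma^r$ by Proposition 2.2, and $\pi$ vanishes there only at $0$ by (2.4). We verify (3.1) for $h=\pi$ on $\Gamma^r$ when $r$ is small enough. Propositions 3.1 and 2.3 then give all the conclusions.

In case (a), suppose (3.1) fails for a sequence $r^\nu\downarrow0$. By Carathéodory's theorem there are $y^\nu\ne0$, points $(x_i^\nu,y^\nu)\in\Gamma^{r^\nu}$ and convex weights $\alpha_i^\nu$, for $i=0,\dots,m$, such that

$$C_1\sum_i\alpha_i^\nu x_i^\nu+C_2y^\nu=0.$$

Divide by $|y^\nu|$ and use (2.4) to pass to convergent subsequences. The limit is a relation $C_1u+C_2y=0$ with $|y|=1$ and $u\in\operatorname{conv}G(y)$, contrary to (4.1).

In case (b), let $L>0$ be a Lipschitz constant for $\Psi$, and apply Proposition 2.1(b) with $\eta=c/(2L)$. For small $r$, any $z,z'\in\Gamma^r$ with $\pi z=\pi z'\ne0$ satisfy

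$$|\Psi(z')-\Psi(z)|\le\tfrac c2|z|\le\tfrac12|\Psi(z)|.$$

The image of the fiber through $z$ thus lies in a ball that misses the origin, which proves (3.1).

For (c), the converse in Proposition 2.3, together with (2.4), shows that $G(0)=\{0\}$ and that $\pi$ is a witness. Condition (4.1) is trivial for $\pi$. □

**Remark 4.2.** By Proposition 3.2(a), this theorem contains both parts of [**10**, Theorem 4.1]. The containment is strict. The function (1.2) has $G=I$, and $\Psi(x,y)=x$ is a witness satisfying (4.1). Suppose it were subinvertible. Since it is constant on no interval, the mapping $H$ would be single-valued, and hence continuous and injective. Then $F$ would be injective near $0$, whereas $F'$ changes sign arbitrarily close to $0$.

More importantly, when $f(\bar p,\cdot)$ is Lipschitz near $\bar x$, the map $(x,v)\mapsto(x,v+f(\bar p,x))$ is locally bi-Lipschitz and carries $\operatorname{gph}N$ onto $\operatorname{gph}F$. The solidity in (b) is then equivalent to that of $\operatorname{gph}N$ at $(\bar x,-f(\bar p,\bar x))$, and can be verified once for all such $f$.

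For some graphs solidity can be detected by constant perturbations. The retraction required in the next statement exists, for example, when $N$ is polyhedral and $f(\bar p,\cdot)$ is locally Lipschitz, because a polyhedron is locally a piecewise linear retract of a neighborhood.

**Proposition 4.3.** *Let $G$ be at most single-valued. Suppose that there is a Lipschitz map $R$ from a neighborhood $W_0$ of $\bar z$ into $\operatorname{gph}F$ that fixes each point of $W_0\cap\operatorname{gph}F$. Then $\operatorname{gph}F$ is $m$-solid at $\bar z$ if and only if $\operatorname{dist}(\bar x,F^{-1}(y))\to0$ as $y\to0$.*

**Proof.** Necessity follows from Theorem 4.1(b). For sufficiency, choose $x(y)\in F^{-1}(y)$ with $x(0)=0$ and $x(y)\to0$ as $y\to0$. By (2.4), $|x(y)|\le\kappa|y|$ for small $y$. If $y^\nu\to0$ and $y^\nu/|y^\nu|\to y$, every cluster point of $x(y^\nu)/|y^\nu|$ lies in $G(y)$. It follows that $G$ is everywhere defined, hence continuous, and that $x(y)=G(y)+o(|y|)$.

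The continuous function $\sigma(y)=R(G(y),y)$ therefore differs from $R(x(y),y)=(x(y),y)$ by $o(|y|)$. Choose $\rho>0$ with $|\pi\sigma(y)-y|\le|y|/2$ on $\rho B$, and let $\Gamma=\sigma(\rho B)$. The only zero of $\pi$ in $\Gamma$ is $0$. For continuous $e:\Gamma\to(\rho/2)B$, the map

$$y\mapsto y-\pi\sigma(y)+e(\sigma(y))$$

sends $\rho B$ into itself, and a fixed point yields a zero of $\pi-e$. By Proposition 2.2 and (2.4), $\pi$ is a witness. □

The distance condition follows from metric regularity, and so from Mordukhovich's coderivative criterion [**18**, Theorem 9.43]. Under the hypotheses of Proposition 4.3, then, a condition on an adjoint derivative can replace subinvertibility, as was anticipated in [**10**, Section 4].

## 5. Application to Maximal Monotone Multifunctions.

In [**10**, Section 5] the whole mapping $F$ is assumed maximal monotone. We need only an inequality that compares each point of the graph with $\bar z$, and it allows a quadratic error.

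**Theorem 5.1.** *Let $m=n$. Suppose that for $x$ near $\bar x$ one has $F(x)=M(x)+K(x)$, where $M$ is maximal monotone and $K$ is upper semicontinuous with nonempty compact convex values. Suppose also that for some $L\ge0$,*

$$\langle y,x-\bar x\rangle\ge-L|x-\bar x|^2\quad\text{for all }x\text{ near }\bar x\text{ and all }y\in F(x). \tag{5.1}$$

*Then $\operatorname{gph}F$ is $n$-solid at $\bar z$, and the following hold for every admissible perturbation.*

*(a) If $G(0)=\{0\}$ and each $G(y)$ is convex (possibly empty), then (A) holds.*

*(b) If $G$ is at most single-valued, then (A) and (B) hold.*

**Proof.** Choose $r>0$ so that the hypotheses hold for $x\in rB$. The set $K(rB)$ is compact, and $M$ and $K$ have closed graphs over $rB$. Hence $\Gamma=\operatorname{gph}F\cap(rB\times rB)$ is compact. Put $\lambda=L+1$ and $\Psi(x,y)=y+\lambda x$. On $\Gamma$ we have $\langle\Psi(x,y),x\rangle\ge|x|^2$, so

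$$|x|\le|\Psi(x,y)|,\qquad|y|\le(1+\lambda)|\Psi(x,y)|. \tag{5.2}$$

To see that $\Psi$ is essential, let $\varepsilon=r/(1+\lambda)$. Take any continuous $e:\Gamma\to\varepsilon B$ and extend it to $\mathbb R^{2n}$. Let $N_{rB}$ be the normal cone mapping of $rB$. Since $0\in\operatorname{dom}M\cap\operatorname{int}rB$, the sum $M+N_{rB}$ is maximal monotone [**18**, Corollary 12.44]. By Minty's theorem [**13**], $R=(I+M+N_{rB})^{-1}$ is a continuous function from $\mathbb R^n$ into $rB$. Let $C$ be a closed ball containing $K(rB)$. Kakutani's theorem applies to

$$(x,y,k)\mapsto\{R(x+y-k)\}\times\{e(x,y)-\lambda x\}\times K(x)$$

on $rB\times(\varepsilon+\lambda r)B\times C$.

At a fixed point we have $y+\lambda x=e(x,y)$ and $y-\mu x\in F(x)$ for some $\mu\ge0$, where $\mu=0$ if $|x|<r$. By (5.1),

$$-L|x|^2\le\langle y-\mu x,x\rangle\le\varepsilon|x|-\lambda|x|^2.$$

Thus $|x|\le\varepsilon<r$, so that $\mu=0$ and $|y|\le(1+\lambda)\varepsilon=r$. The pair $(x,y)$ is therefore a zero of $\Psi-e$ in $\Gamma$, and $\Psi$ is a witness.

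Statement (b) now follows from Theorem 4.1(b). Since $\Gamma$ is a neighborhood of $0$ in the graph, (5.2) passes to $T$. When $G$ has convex values this gives (4.1), and (a) follows from Theorem 4.1(a). □

**Corollary 5.2.** *In (1.1), let $m=n$, let $N$ be maximal monotone, and let $f$ be continuous with a strong partial B-derivative in $p$ at $(\bar p,\bar x)$. Suppose that for some $L\geq 0$,*

$$\langle f(\bar p,x)-f(\bar p,\bar x),\,x-\bar x\rangle\ge-L|x-\bar x|^2\quad\text{for all }x\text{ near }\bar x. \tag{5.3}$$

*If $DF^{-1}(0|\bar x)$ is at most single-valued, then all the conclusions of Theorem 4.1(b) hold.*

**Proof.** Take $M=N$ and $K=f(\bar p,\cdot)$. Since $-f(\bar p,\bar x)\in N(\bar x)$, monotonicity and (5.3) give (5.1). □

Condition (5.3) holds whenever $f(\bar p,\cdot)$ is *calm* at $\bar x$, meaning that $|f(\bar p,x)-f(\bar p,\bar x)|\le L|x-\bar x|$ for $x$ near $\bar x$. The linear order cannot be relaxed. Let $\omega\ge0$ be any continuous function with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. On the real line take $N=0$ and $F(x)=\omega(|x|)$. Then $G(y)=\{0\}$ for $y\ge0$ and $G(y)=\emptyset$ for $y<0$, yet $F(x)=y$ has no solution for $y<0$. Nor can convexity simply be omitted from Theorem 5.1(a), as $F(x)=|x|$ shows.

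## 6. Lipschitz Manifolds and Multivalued Derivatives.

We say that $S\subset\mathbb R^d$ is a *Lipschitz manifold of dimension $k\ge1$* at $\bar z$ if some neighborhood of $\bar z$ in $S$ is the image of the unit ball of $\mathbb R^k$ under a bi-Lipschitz map $\gamma$ with $\gamma(0)=\bar z$. This includes the Lipschitzian manifolds of Rockafellar [**17**]. Graphs of maximal monotone mappings on $\mathbb R^n$ are examples with $k=n$, and so are subgradient graphs of prox-regular, subdifferentially continuous functions [**16**]. The property survives the addition of a locally Lipschitz function to the mapping.

The contingent cone is the union of the limits of the rescaled sets along all sequences of scales, and these limits may differ. Our first result shows that they can differ only by sweeping out a set of higher dimension.

**Theorem 6.1.** *Let $S$ be a Lipschitz manifold of dimension $k$ at $\bar z$, with contingent cone $T$ there. Then $t^{-1}[S-\bar z]\to T$ as $t\downarrow0$ if and only if $\dim T\le k$. In that case $T$ is bi-Lipschitz homeomorphic to $\mathbb R^k$.*

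**Proof.** Let $\bar z=0$, and let $C$ be a Lipschitz constant for both $\gamma$ and $\gamma^{-1}$. Extend $\gamma$ to $\mathbb R^k$ by composing it with the projection onto $B$, and put $\gamma_t(s)=\gamma(ts)/t$. Give the space of continuous maps $\mathbb R^k\to\mathbb R^d$ the metrizable topology of locally uniform convergence. The curve $t\mapsto\gamma_t$ is continuous, and its range is relatively compact by the Arzelà–Ascoli theorem. Its set of cluster points

$$\Lambda=\bigcap_{\tau>0}\operatorname{cl}\{\gamma_t\mid 0<t\le\tau\}$$

is a nested intersection of compact connected sets, and so is nonempty and connected. Every $\beta\in\Lambda$ is bi-Lipschitz with constant $C$, fixes the origin, and has closed image.

If $\gamma_{t^\nu}\to\beta$ with $t^\nu\downarrow0$, then $S/t^\nu\to\beta(\mathbb R^k)$. Indeed, each $\gamma_{t^\nu}(s)$ eventually lies in $S/t^\nu$, and any bounded sequence of points of $S/t^\nu$ eventually has the form $\gamma_{t^\nu}(s^\nu)$ with $s^\nu$ bounded. Consequently $T$ is the union of the images of the maps in $\Lambda$, and $S/t\to T$ exactly when these images all coincide. In that case each $\beta\in\Lambda$ is a bi-Lipschitz map of $\mathbb R^k$ onto $T$, and $\dim T=k$.

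Now assume $\dim T\le k$, and suppose that $\beta_0(s_0)\notin\beta_1(\mathbb R^k)$ for some $\beta_0,\beta_1\in\Lambda$. Choose a closed ball $D$ about $s_0$ with $\beta_0(D)\cap\beta_1(\mathbb R^k)=\emptyset$, and $\rho$ with $\beta_0(D)\subset\operatorname{int}\rho B$. Let $\chi:\mathbb R^k\to S^k$ be a continuous map that sends the complement of $\operatorname{int}D$ to a point $o$, and sends $\operatorname{int}D$ homeomorphically onto $S^k\setminus\{o\}$. Define

$$\varphi=\chi\circ\beta_0^{-1}\ \text{ on }\beta_0(\mathbb R^k),\qquad\varphi=o\ \text{ on }\beta_1(\mathbb R^k)\cup\{\zeta\in T\mid|\zeta|\ge\rho\}.$$

These are closed subsets of $T$, and the formulas agree where they meet. By (D1), $\varphi$ extends to a continuous map $T\to S^k$.

For every $\beta\in\Lambda$ we have $\varphi(\beta(s))=o$ when $|s|\ge C\rho$. Thus $\varphi\circ\beta$ defines a map from the sphere $\mathbb R^k\cup\{\infty\}$ to $S^k$. This map depends continuously on $\beta$ in the uniform metric, because $\varphi$ is uniformly continuous on bounded subsets of $T$. Its degree is therefore constant on the connected set $\Lambda$. But the degree is $\pm1$ at $\beta_0$ and $0$ at $\beta_1$. This contradiction shows that all the images coincide. □

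We can now characterize (B) by conditions that mention only $T=\operatorname{gph}DF(\bar x|0)$. The solution $\bar x$ need not be isolated for this.

**Theorem 6.2.** *Let $\operatorname{gph}F$ be a Lipschitz manifold of dimension $k$ at $\bar z$.*

*(a) If $\dim T\le k$, then (A) holds for every admissible perturbation if and only if $G(0)=\{0\}$ and $\pi$ is essential at $0$ on $T$.*

*(b) Property (B) holds for every admissible perturbation if and only if $\dim T\le k$ and $\pi$ is essential at every point on $T$.*

**Proof.** We keep the notation of the preceding proof, with $S=\operatorname{gph}F$. Suppose that $\dim T\le k$. Every sequence $t^\nu\downarrow0$ has a subsequence along which $\gamma_{t^\nu}\to\beta$, with $\beta(\mathbb R^k)=T$. Along it, put $e^\nu=\gamma_{t^\nu}\circ\beta^{-1}$. On each bounded subset of $T$, these maps converge uniformly to the identity and are eventually embeddings into $S/t^\nu$. Moreover, if $\zeta^\nu\in S/t^\nu$ and $\zeta^\nu\to\zeta$, then eventually $\zeta^\nu=e^\nu(\xi^\nu)$ with $\xi^\nu\in T$ and $\xi^\nu\to\zeta$.

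*Sufficiency.* Let $q$ be admissible, and suppose that $\pi$ is essential at $\zeta=(u,q'(w))$ on $T$. We claim that

$$\operatorname{dist}\big(u,\ J(\bar p+t^\nu w^\nu)/t^\nu\big)\to0\quad\text{whenever }t^\nu\downarrow0\text{ and }w^\nu\to w. \tag{6.1}$$

If not, pass to a subsequence on which the distance exceeds some $2\rho>0$ and the maps $e^\nu$ are available. On $T\cap(\zeta+\rho B)$, the continuous functions

$$\xi\mapsto\pi e^\nu(\xi)-q\big(\bar p+t^\nu w^\nu,\ t^\nu e^\nu(\xi)\big)/t^\nu$$

converge uniformly to $\pi-\pi\zeta$. So they eventually have zeros $\xi^\nu$. For large $\nu$ the point $t^\nu e^\nu(\xi^\nu)$ lies in $W$ and solves (2.1), and $|e^\nu(\xi^\nu)-\zeta|<2\rho$. This contradiction proves (6.1).

Together with (2.3), the claim gives sufficiency in (b). For (a), let $p^\nu\to\bar p$ with $p^\nu\neq\bar p$. Apply (6.1) with $\zeta=0$, $t^\nu=\|p^\nu-\bar p\|^{1/2}$ and $w^\nu=(p^\nu-\bar p)/t^\nu\to0$. It shows that $J(p^\nu)$ is eventually nonempty. The inclusion in (A) follows from (2.2) and (2.4).

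*Necessity in (b).* For the constant perturbation, (B) implies that every $(u,y)\in T$ lies in $\liminf_{t\downarrow0}S/t$. Hence $\dim T\le k$ by Theorem 6.1. Fix a sequence $t^\nu\downarrow0$ with maps $e^\nu$ as above.

Suppose that $\pi$ is not essential at $\zeta=(u,y)$ on $T$. Then there are $\rho>0$ and continuous functions $h^\nu$ on $T_\rho=T\cap(\zeta+\rho B)$ that have no zeros and converge uniformly to $\pi-y$. For large $\nu$, define $w^\nu$ on the compact set $t^\nu e^\nu(T_\rho)$ by

$$w^\nu(t^\nu e^\nu(\xi))=\pi e^\nu(\xi)-h^\nu(\xi).$$

Then $\sup|w^\nu-y|\to0$. Extend $w^\nu$ continuously to $\mathbb R^{n+m}$ without increasing this supremum.

Apply (B) to the evaluation perturbation, in the direction of the constant function $y$. It gives points $\zeta^\nu=(u^\nu,y^\nu)\in S/t^\nu$ with $u^\nu\to u$ and $y^\nu=w^\nu(t^\nu\zeta^\nu)$. Thus $\zeta^\nu\to\zeta$, and eventually $\zeta^\nu=e^\nu(\xi^\nu)$ with $\xi^\nu\in T_\rho$. The equation for $y^\nu$ then reads $h^\nu(\xi^\nu)=0$, a contradiction.

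*Necessity in (a).* By Proposition 2.3, $G(0)=\{0\}$ and $\pi$ is essential at $0$ on $S$. For small $t$, the function $\pi\gamma_t$ is therefore essential on $B$ and vanishes there only at $0$.

Its restriction to the unit sphere is not null-homotopic in $\mathbb R^m\setminus\{0\}$. Otherwise the same would be true on every smaller concentric sphere. We could then fill in such a sphere by a map without zeros, truncate the norm of that map at its maximum on the sphere, and keep $\pi\gamma_t$ outside. As the radius shrinks, this would give arbitrarily close approximations of $\pi\gamma_t$ without zeros.

Fix $\beta\in\Lambda$. Since $G(0)=\{0\}$, the function $\pi\beta$ vanishes only at $0$. On the unit sphere it is homotopic in $\mathbb R^m\setminus\{0\}$ to $\pi\gamma_t$ for suitable small $t$. So neither $\pi\beta$ nor any nearby function is null-homotopic there, and $\pi\beta$ is essential on $B$. Hence $\pi$ is essential on $\beta(B)\subset T$, and Proposition 2.2 completes the proof. □

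When $k=m$ and the linearized problems have finitely many solutions, the topological conditions become elementary. We use the theorem of Černavskii and Väisälä [**1**] [**21**] in the following form: a continuous open map $\mathbb R^m\to\mathbb R^m$ with discrete fibers has local degree everywhere positive or everywhere negative. (For $m=1$ such a map is strictly monotone.)

**Theorem 6.3.** *Let $\operatorname{gph}F$ be a Lipschitz manifold of dimension $m$ at $\bar z$, and suppose that every $G(y)$ is finite (possibly empty). Then $F$ is proto-differentiable at $\bar z$, and the following are equivalent.*

*(i) Properties (A) and (B) hold for every admissible perturbation.*

*(ii) Property (B) holds for the constant perturbation.*

*(iii) $G$ is lower semicontinuous on $\mathbb R^m$; that is, $\{y\mid G(y)\cap O\ne\emptyset\}$ is open for every open $O\subset\mathbb R^n$.*

**Proof.** The cone $G(0)$ is finite, so it equals $\{0\}$. By (D3), every compact subset of $T$ has dimension at most $m$. Since dimension is local, $\dim T\le m$. Theorem 6.1 gives proto-differentiability and a homeomorphism $\beta:\mathbb R^m\to T$.

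Clearly (i) implies (ii). Assume (ii), and let $u\in G(y)$ and $\rho>0$. There is $\delta>0$ such that $J(ty')/t$ meets $u+\rho B$ whenever $0<t<\delta$ and $|y'-y|<\delta$. Letting $t\downarrow0$ with $y'$ fixed, we see that $G(y')$ meets $u+\rho B$. This proves (iii).

Finally, (iii) says that $\pi:T\to\mathbb R^m$ is open. So $\pi\beta$ is a continuous open map with finite fibers, and its local degree is nonzero at every point. Since degree is unchanged by uniformly small perturbations, $\pi$ is essential at every point on $T$. Theorem 6.2 gives (i). □

For example, identify $\mathbb R^2$ with $\mathbb C$, and let $F(x)=x^2/|x|+r(x)$ with $F(0)=0$, where $r$ is Lipschitz and $r(x)=o(|x|)$. Then $G(\rho e^{i\phi})=\{\pm\rho e^{i\phi/2}\}$, and Theorem 6.3 gives a two-valued semi-derivative, however large the Lipschitz constant of $r$ may be.

The dimension condition in Theorem 6.2(b) is not redundant. For the Lipschitz function $F(x)=x(2+\sin\log|x|)$ on $\mathbb R$, with $F(0)=0$, the cone $T$ is the union of the lines through the origin with slopes in $[1,3]$. Hence $\pi$ is essential at every point on $T$. But $\dim T=2$, and (B) fails for the constant perturbation.

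## 7. Application to Sensitivity Analysis in Composite Optimization.

Consider the problem

$$\text{minimize}\quad h(p,x)+\theta(g(p,x))\quad\text{over }x\in\mathbb R^n, \tag{7.1}$$

where $\theta$ is any closed proper convex function on $\mathbb R^d$. Indicator functions give constraints $g(p,x)\in Q$ with $Q$ an arbitrary nonempty closed convex set. With $L(p,x,\mu)=h(p,x)+\mu^Tg(p,x)$, the Kuhn–Tucker conditions are

$$0\in\big(\nabla_xL(p,x,\mu),\,-g(p,x)\big)+\{0\}\times\partial\theta^*(\mu). \tag{7.2}$$

Let $(\bar x,\bar\mu)$ satisfy them at $\bar p$. We assume that $\nabla_xh$, $g$ and $\nabla_xg$ are continuous and have strong partial B-derivatives in $p$ at $(\bar p,\bar x)$. We also assume that $\nabla_xh(\bar p,\cdot)$ and $\nabla_xg(\bar p,\cdot)$ are differentiable at the single point $\bar x$. The second-order system, with unknowns $(u,v)$, is

$$a=\nabla_x^2L(\bar p,\bar x,\bar\mu)u+\nabla_xg(\bar p,\bar x)^Tv,\qquad b+\nabla_xg(\bar p,\bar x)u\in D(\partial\theta^*)\big(\bar\mu\,|\,g(\bar p,\bar x)\big)(v). \tag{7.3}$$

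**Theorem 7.1.** *Under these assumptions, suppose that either*

*(a) the system (7.3) has at most one solution for each $(a,b)$; or*

*(b) $\nabla_xh(\bar p,\cdot)$ and $\nabla_xg(\bar p,\cdot)$ are Lipschitz near $\bar x$, and the solution set of (7.3) is finite for each $(a,b)$ and lower semicontinuous in $(a,b)$ on $\mathbb R^{n+d}$.*

*Then for each sufficiently small neighborhood of $(\bar x,\bar\mu)$ and all $p$ near $\bar p$, the set of Kuhn–Tucker points in that neighborhood is nonempty and lies within $O(\|p-\bar p\|)$ of $(\bar x,\bar\mu)$. This set is semi-differentiable at $\bar p$, and its derivative in the direction $w$ is the solution set of (7.3) for*

$$a=-D_p\nabla_xL(\bar p,\bar x,\bar\mu)(w),\qquad b=D_pg(\bar p,\bar x)(w). \tag{7.4}$$

**Proof.** Write (7.2) in the form (1.1), with unknown $(x,\mu)$. The multivalued term $N$ is the subdifferential of the closed proper convex function $(x,\mu)\mapsto\theta^*(\mu)$, so it is maximal monotone. The function $f(\bar p,\cdot)$ is continuous, and it is differentiable, hence calm, at $(\bar x,\bar\mu)$. It follows from the definition of the contingent derivative that $DF$ is the sum of the Jacobian of $f(\bar p,\cdot)$ and the contingent derivative of $N$. Thus $G(a,b)$ is the solution set of (7.3).

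Since $f$ is affine in $\mu$, the assumptions on the partial B-derivatives make $q=f(\bar p,\cdot)-f(p,\cdot)$ admissible, with $q'(w)$ given by (7.4). In case (a), apply Theorem 5.1(b), whose inequality (5.1) follows from calmness and monotonicity. In case (b), $\operatorname{gph}F$ is a Lipschitz manifold of dimension $n+d$, and Theorem 6.3 applies. □

The corresponding result [**10**, Theorem 7.2] concerns polyhedral constraints and data that are twice continuously differentiable at $\bar p$. Here $\theta$ is not assumed polyhedral or twice epi-differentiable, and $\bar x$ need not be a local minimizer.
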